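# How Much Can an Invertible Representation Tighten a Counterfactual Risk Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representation learning for causal effects is motivated by bounds that add a penalty to the factual risk: the norm of the loss in representation space, times a distance between the treatment groups in that space. Shrinking one factor tends to inflate the other. We compute the infimum of their product over smooth invertible representations. For the Wasserstein distance and diffeomorphisms of $\mathbb R^d$, it is the cost of optimal transport on the Reeb graph of the loss. With one extra latent dimension it falls to the distance between the two distributions of the loss, and further dimensions gain nothing. Both identities extend to families of losses. They give the exact slack of the re-weighted bound without overlap. They also show that the optimized empirical penalty of a $C^s$ loss converges at rate $n^{-\min(s/d,1/2)}$ for diffeomorphisms and $n^{-1/2}$ with an extra dimension. These rates are sharp, apart from a logarithm when $2s=d$.

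## 1 Introduction

A model of how patients respond to a drug is fitted to those who took it and then applied to those who did not. In observational data these groups differ, and the error on the second group cannot be measured. A widely used remedy is to learn a representation $\Phi$ of the covariates in which the groups look alike.

The justification, due to Shalit et al. (2017) and Johansson et al. (2022), is that for every invertible $\Phi$,

$$
\text{counterfactual risk}\;\le\;\text{factual risk}+C_\Phi\cdot\mathrm{IPM}(\Phi p_0,\Phi p_1). \tag{1}
$$

Here $p_0,p_1$ are the covariate distributions of the groups, IPM is an integral probability metric, and $C_\Phi$ is the norm of the loss as a function of the representation. Algorithms replace $C_\Phi$ by a hyperparameter. Yet, as Johansson et al. observe, $C_\Phi$ grows when $\Phi$ contracts. We ask what is gained once this is accounted for: *what is the smallest value of the product over all invertible representations?*

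For a loss $\ell$ on $\mathbb R^d$, $d\ge2$, the answers are as follows.

| Representations | Distance | Smallest penalty |
|---|---|---|
| Diffeomorphisms of $\mathbb R^d$ | Wasserstein | Transport cost on the Reeb graph of $\ell$ |
| Embeddings in $\mathbb R^v$, $v>d$ | Wasserstein | Wasserstein distance between the two laws of $\ell(X)$ |
| Embeddings in $\mathbb R^v$, $v>d$ | Gaussian MMD | The true absolute risk gap (for bounded smooth $\ell$) |

The first row is our main result. In its general form it says that the transport cost of *any* bounded continuous field of seminorms can be matched by a Euclidean representation that shortens no distance. The corresponding statement for individual distances is false, since these geometries rarely embed in Euclidean space. Our proof divides the groups into small matched pieces and straightens the geometry along one path per match.

We draw two statistical conclusions. First, the slack left after optimizing over diffeomorphisms and sample weights is twice the average amount by which the loss must rise on the way from a counterfactual subject to the factual support. Second, optimizing the representation can remove the curse of dimension from the Wasserstein penalty. A diffeomorphism needs about $d/2$ derivatives of the loss to do so, while one derivative suffices with an extra dimension.

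### Notation and terminology

We write $\Phi\nu$ for the push-forward of a measure $\nu$, and $\bar B(c,r)$ for a closed Euclidean ball. For a pseudometric $\rho$, $W_\rho(p,q)$ is the least value of $\mathbb E\rho(X,X')$ over couplings of $p$ and $q$. We write $W$ in the Euclidean case. For a signed measure of total mass zero, $\|\nu\|=\sup\{\int g\,d\nu:\mathrm{Lip}(g)\le1\}$, so that $W(p,q)=\|p-q\|$. A *body* is a compact convex set with non-empty interior. Constants $C$ may change between lines and depend only on $d$ and, where it appears, the smoothness $s$.

## 2 Counterfactual risk and the representation penalty

Let $X\in\mathbb R^d$, $d\ge 2$, be a context, $T\in\{0,1\}$ a treatment and $Y(0),Y(1)$ the potential outcomes. Fix $t$ and a predictor $f_t$ of $Y(t)$, with pointwise loss

$$
\ell(x)=\mathbb E[(Y(t)-f_t(x))^2\mid X=x].
$$

Let $p=p_t$ and $q=p_{1-t}$ be the laws of $X$ given $T=t$ and $T=1-t$. The factual risk is $R_t=\int\ell\,dp$ and the counterfactual risk is $R_{1-t}=\int\ell\,dq$. Any invertible $\Phi$ can represent $f_t$, using the head $f_t\circ\Phi^{-1}$. Varying $\Phi$ therefore changes the bound but neither risk.

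Let $\mathcal F$ be a family known to contain $\ell$. It expresses prior knowledge, and $\mathcal F=\{\ell\}$ gives the constant in (1). Given a seminorm on functions on $\mathbb R^v$, put

$$
C_\Phi=\sup_{\ell\in\mathcal F}\,\inf\{\|g\|:g\circ\Phi=\ell\}.
$$

Then (1) holds with the IPM of the unit ball. For the Lipschitz seminorm, the IPM is $W$, and Lipschitz extension gives

$$
C_\Phi=\sup_{x\ne y}\frac{\rho(x,y)}{|\Phi(x)-\Phi(y)|},\qquad \rho(x,y):=\sup_{\ell\in\mathcal F}|\ell(x)-\ell(y)|. \tag{2}
$$

**Definition 1 (Optimal penalty).** Let $\mathcal E_d$ be the set of smooth diffeomorphisms of $\mathbb R^d$ onto itself, called *flows*. For $v>d$, let $\mathcal E_v$ be the set of smooth embeddings of $\mathbb R^d$ in $\mathbb R^v$. With $C_\Phi$ as in (2),

$$
\Pi_v(p,q):=\inf\{C_\Phi\,W(\Phi p,\Phi q):\Phi\in\mathcal E_v,\ C_\Phi<\infty\}.
$$

**Remark 1.** Lemma 6 of Johansson et al. (2022) multiplies the loss by the Jacobian determinant of $\Phi^{-1}$. No such factor arises for push-forward measures, and keeping it would let dilations send the penalty to zero. We omit it, as do Shalit et al. (2017).

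### 2.1 Assumptions

**Assumption 1 (Groups).** Either $p$ and $q$ are absolutely continuous with compact support, or they are uniform on two disjoint finite sets of equal size.

**Assumption 2 (Losses).** Every $\ell\in\mathcal F$ is $C^1$ and $L$-Lipschitz on $\mathbb R^d$, for some common $L>0$, and $F(x,u):=\sup_{\ell\in\mathcal F}|\nabla\ell(x)\cdot u|$ is continuous.

Continuity of $F$ is automatic for finite families. We do not assume overlap. Ignorability is needed only to estimate $R_t$ from data.

## 3 Related work

**Representation bounds.** Johansson et al. (2022) prove (1) with sample weights and discuss linear rescalings, but do not optimize the product. Johansson et al. (2019) and Zhao et al. (2019) show how balancing fails when information is discarded. Melnychuk et al. (2026) compare balancing with orthogonal learning.

**Optimal representations.** The closest question to ours is that of Clivio et al. (2026). In Gaussian generalized linear models, they show that prognostic scores (Hansen, 2008) minimize a $\chi^2$ divergence between the groups within a family of linear scores. That divergence is unchanged by invertible maps. We optimize the bound itself over nonlinear invertible maps, without a parametric model.

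**Flexibility of embeddings.** Dupont et al. (2019) showed that extra dimensions remove topological restrictions on flows. Theorems 1 and 2 measure such a restriction exactly for (1). The construction is in the spirit of Nash's (1954) flexibility theorem, but does not use it. Our topological tool is the disc theorem of Palais (1960). The Reeb metric is standard; see Mémoli and Okutan (2018).

**Smoothness and dimension.** Our covering argument starts from Yomdin's (1983) polynomial approximation of critical sets. Perez (2020) bounds the dimension of the related merge trees of Hölder functions. The exponent $\min(s/d,1/2)$ also governs IPMs over $C^s$ balls (Kloeckner, 2020). That result does not apply here, since our test functions need not be differentiable.

## 4 Optimal bounds for flows

We determine $\Pi_d$ in three steps.

1. We bound it from below by a transport cost.
2. We realize by a flow any transport plan that moves small separated pieces along disjoint arcs.
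3. We show that plans of this kind lose arbitrarily little.

### 4.1 The geometry of the loss

**Definition 2.** A *gauge* is an upper semicontinuous function $G(x,u)$ on $\mathbb R^d\times\mathbb R^d$ that is a seminorm in $u$ and is bounded by a constant multiple of $|u|$. A piecewise $C^1$ path has length $\mathrm{len}_G\gamma=\int G(\gamma,\dot\gamma)$. The infimum of these lengths over paths from $x$ to $y$ is $d_G(x,y)$.

By Fatou's lemma, length is upper semicontinuous when paths converge uniformly and their velocities converge boundedly almost everywhere. Thus small perturbations of polygonal paths add arbitrarily little length.

For $\mathcal F=\{\ell\}$ we write $d_\ell$ for $d_F$. It is the least total variation of $\ell$ along a path, so motion within a level set is free. For a Morse function, identifying points at distance zero gives the *Reeb graph*, whose points are the components of level sets. We use that name for the quotient in general.

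**Lemma 1.** $\Pi_d(p,q)\ge W_{d_F}(p,q)$.

*Proof.* Let $\Psi=\Phi^{-1}$. Each $\ell\circ\Psi$ is $C_\Phi$-Lipschitz, so $F(\Psi(z),D\Psi(z)u)\le C_\Phi|u|$. Applying $\Psi$ to the segment from $\Phi(x)$ to $\Phi(y)$ gives $d_F(x,y)\le C_\Phi|\Phi(x)-\Phi(y)|$. Integrate against a coupling. ∎

For the converse, call a flow *$G$-admissible* if $G(x,u)\le|D\Phi(x)u|$ everywhere, and define

$$
\Delta(G,\nu)=\inf\{\|\Phi\nu\|:\Phi\text{ is }G\text{-admissible}\}.
$$

An $F$-admissible flow has $C_\Phi\le1$, so $\Pi_d(p,q)\le\Delta(F,p-q)$.

We may change coordinates by a diffeomorphism $H$ that is the identity off a compact set. Replacing $G$ by $G(H(x),DH(x)u)$ and $\nu$ by $H^{-1}\nu$ preserves $\Delta$ and the lengths of corresponding paths.

### 4.2 Assembling a flow from local pieces

The disc theorem states that two orientation-preserving smooth embeddings of a closed $d$-ball in a connected open set $U\subseteq\mathbb R^d$ differ by a compactly supported diffeomorphism of $U$ (Palais, 1960; Hirsch, 1976, Ch. 8). We use it in the following form.

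**(D)** *Let $\theta_i:\bar B(0,r_i)\to\mathbb R^d$ be finitely many orientation-preserving embeddings with disjoint images. Suppose the balls $\bar B(c_i,r_i)$ are disjoint from each other and from these images. Then some compactly supported diffeomorphism $H$ satisfies $H(c_i+z)=\theta_i(z)$ for all $i$ and $|z|\le r_i$.*

To obtain this, apply the theorem for each $i$ in the complement of the other balls and images, which is connected because $d\ge2$. Then compose.

We also need an expansion map. Given disjoint balls $\bar B(c_i,r_i')$, radii $0<r_i<r_i'$ and $M\ge1$, let $\mu_i$ be smooth and non-decreasing, equal to $1$ on $[0,r_i]$ and to $M$ near $r_i'$. Put

$$
S(c_i+z)=Mc_i+\mu_i(|z|)z\quad(|z|\le r_i'),\qquad S(y)=My\ \text{ elsewhere}. \tag{3}
$$

This is a diffeomorphism with $|DS\,u|\ge|u|$ everywhere. It is a translation on each $\bar B(c_i,r_i)$.

Call an embedding $\theta$ *$G$-short* if $G(\theta(z),D\theta(z)u)\le|u|$.

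**Lemma 2 (Gluing).** *Let $\theta_i:\bar B(0,r_i')\to\mathbb R^d$ be finitely many $G$-short embeddings with disjoint images, and let $0<r_i<r_i'$. There is a $G$-admissible $\Phi$ such that each $\Phi\circ\theta_i$ is an isometry on $\bar B(0,r_i)$.*

*Proof.* Precompose with reflections so that the $\theta_i$ preserve orientation. By (D), change coordinates so that $\theta_i(z)=c_i+z$. The new gauge is at most $|u|$ on the balls and at most $M|u|$ elsewhere, for some $M\ge1$. The map (3) is admissible. ∎

**Lemma 3 (Rounding).** *Let $K$ be a body contained in a closed ball $B$ and in an open set $U$. There is a smooth, orientation-preserving, 1-Lipschitz embedding $P:B\to U$ that fixes $K$ pointwise.*

*Proof.* Take the nearest-point projection onto $K+\bar B(0,\epsilon)$. Convolve it with a smooth even probability density supported in $\bar B(0,\epsilon)$, and call the result $P_\epsilon$. It fixes $K$ and takes values in $K+\bar B(0,\epsilon)$. Its derivative is symmetric with spectrum in $[0,1]$. For small $\epsilon$, take $P=(1-\epsilon)P_\epsilon+\epsilon\,\mathrm{id}$. ∎

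**Definition 3.** A *pairing of mesh $r$* for $(G,\nu)$ consists of the following.

- Finitely many disjoint bodies of diameter less than $r$ carry $\nu$. Some form pairs $(K_i^+,K_i^-)$ with $\nu(K_i^\pm)=\pm m_i$, $m_i>0$. The others are *neutral*, meaning $\nu(K)=0$.
- Disjoint simple polygonal arcs $\gamma_i$ join the interior of $K_i^+$ to the interior of $K_i^-$ and meet no other body.

Its *cost* is $\sum_i m_i\,\mathrm{len}_G\gamma_i$.

**Lemma 4.** *Suppose $G\le L|u|$ and $|\nu|(\mathbb R^d)\le2$. If there is a pairing of mesh $r\le1$ and cost $A$, then $\Delta(G,\nu)\le(1+r)A+CL\sqrt r$.*

*Proof.* **Round the bodies.** Apply Lemma 3 to each body, with a ball of radius $4r$ centred in it. Choose the neighbourhoods $U$ disjoint, each meeting no arc except its own. Change coordinates by (D). Each body now lies in an open ball $B(c,r)$. The balls $\bar B(c,4r)$ are disjoint, each meets only its own arc, and $G\le L|u|$ on them.

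**Build a tube.** Fix a pair, with centres $c^\pm$. Keep a subarc of $\gamma_i$ that joins the two balls $\bar B(c^\pm,4r)$ and meets them only at its ends. Continue it radially through each centre and a distance $r$ beyond, and smooth its corners. This gives a smooth simple unit-speed arc $\gamma:[-r,\Lambda+r]\to\mathbb R^d$, with $\gamma(0)=c^+$ and $\gamma(\Lambda)=c^-$. It meets $B(c^\pm,3r)$ only in its straight ends, and $\mathrm{len}_G\gamma\le\mathrm{len}_G\gamma_i+CLr$.

Let $N(\xi):\mathbb R^{d-1}\to\dot\gamma(\xi)^\perp$ be a smooth family of isometries, constant on the straight ends. Let $\omega$ be smooth, equal to $r$ on the end intervals $[-r,r]$ and $[\Lambda-r,\Lambda+r]$, equal to $\omega_0$ on $[2r,\Lambda-2r]$, and monotone in between. Define

$$
\Theta(\xi,y)=\gamma(\xi)+\omega(\xi)N(\xi)y,\qquad |y|\le1.
$$

For small $\omega_0>0$ this is an embedding. The interiors of its two end portions cover the two bodies. Different tubes are disjoint and avoid the balls of the neutral bodies.

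Consider $\sup_yG(\Theta,\partial_\xi\Theta)$. Outside $[2r,\Lambda-2r]$ it is at most $L(1+|\omega'|)$. On that interval, the upper limit of its integral as $\omega_0\to0$ is at most $\mathrm{len}_G\gamma$. It is upper semicontinuous, so for small $\omega_0$ it has a smooth positive majorant $\lambda$ with

$$
\int\lambda\le\mathrm{len}_G\gamma_i+CLr,
$$

whose integral over each end interval is at most $CLr$. For small $\omega_0$ we also have $G(\Theta,\partial_y\Theta\,e)\le Lr|e|$ throughout. By Cauchy–Schwarz,

$$
G(\Theta,D\Theta(a,e))\le\lambda|a|+Lr|e|\le\sqrt{1+r}\,\big(\lambda^2a^2+L^2r|e|^2\big)^{1/2}.
$$

Hence $\Theta$ is a $G$-short embedding of a cylinder in the coordinates

$$
z=\sqrt{1+r}\,\Big(\int_0^\xi\lambda,\ L\sqrt r\,y\Big).
$$

In these coordinates each body has diameter at most $CL\sqrt r$. The union of the two has diameter at most $(1+r)\mathrm{len}_G\gamma_i+CL\sqrt r$.

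**Glue.** In the cylinder, take the convex hull of the two bodies. Apply Lemma 3 to it, with $U$ the interior of the cylinder and $B$ a ball containing the hull in its interior. Then $\Theta\circ P$ is a short embedding of a ball. For a neutral body use $z\mapsto c+z/L$ on $\bar B(0,2Lr)$. Lemma 2 gives an admissible $\Phi$ under which all the diameter bounds hold at once.

Let $g$ be 1-Lipschitz. Replacing $g\circ\Phi$ on each body by its value at one point changes its $\nu$-integral by at most $CL\sqrt r$. What remains is at most $(1+r)A+CL\sqrt r$, since $\sum m_i\le1$. ∎

### 4.3 Separating the groups into pieces

The map (3) expands the space between the bodies by an uncontrolled factor. So we cannot leave any mass there, however little. The next lemma makes room between the pieces without discarding mass.

Let $\mathcal A$ be a finite set of affine functions $h$ with unit gradients $n_h$ and distinct zero sets. With $\operatorname{sgn}0=0$, define the *opening*

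$$
A_\eta(x)=x+\eta\sum_{h\in\mathcal A}\operatorname{sgn}(h(x))\,n_h .
$$

**Lemma 5 (Opening).** *Let $G\le L|u|$ be a gauge, and let $\nu$ be absolutely continuous with compact support and total mass zero. There are gauges $G_\eta\le L|u|$ such that $\Delta(G,\nu)\le\Delta(G_\eta,A_\eta\nu)$. Moreover, for every segment $I$ and vectors $b_\eta\to0$,*

$$
\limsup_{\eta\to0}\mathrm{len}_{G_\eta}(I+b_\eta)\le\mathrm{len}_GI.
$$

*Proof.* Let $\chi$ be smooth, non-decreasing and equal to $\operatorname{sgn}$ outside $(-1,1)$. For $0<\tau\le\eta$, put

$$
A_{\eta,\tau}(x)=x+\eta\sum_h\chi(h(x)/\tau)\,n_h. \tag{4}
$$

Its derivative is $\mathrm{Id}+\sum_h\kappa_hn_hn_h^\top$, where $\kappa_h\ge0$ vanishes unless $|h(x)|<\tau$. It is therefore a diffeomorphism. Its inverse $a_\tau$ is 1-Lipschitz and moves points by at most $\eta|\mathcal A|$. Let $G_\eta$ be the upper semicontinuous envelope of

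$$
\sup_{0<\tau\le\eta}G(a_\tau(y),Da_\tau(y)u).
$$

This is a gauge bounded by $L|u|$.

If $\Phi$ is $G_\eta$-admissible, then each $\Phi\circ A_{\eta,\tau}$ is $G$-admissible. Dominated convergence gives $\|\Phi A_{\eta,\tau}\nu\|\to\|\Phi A_\eta\nu\|$ as $\tau\to0$. This proves the first claim.

Let $e$ be the direction of $I$. For all but finitely many $x\in I$, every $h$ vanishing at $x$ has $n_h\cdot e=0$. For such $x$, we have $Da_\tau(y)e=e$ whenever $y$ is near $x$ and $\eta$ is small. Thus $\limsup G_\eta(x+b_\eta,e)\le G(x,e)$, and Fatou's lemma applies. ∎

**Lemma 6.** *Under Assumptions 1–2, for every $r>0$ there are a gauge $G\le L|u|$ and a signed measure $\nu$ with $|\nu|(\mathbb R^d)\le2$ such that $\Delta(F,p-q)\le\Delta(G,\nu)$, and $(G,\nu)$ has a pairing of mesh $r$ and cost at most $W_{d_F}(p,q)+CLr$.*

The proof is in Appendix A. It opens gaps along nearly optimal paths and routes the arcs through them.

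### 4.4 The optimal penalty

**Theorem 1.** *Under Assumptions 1–2,*

$$
\Pi_d(p,q)=W_{d_F}(p,q).
$$

*For a single loss, this is the transport cost between the groups on its Reeb graph.*

*Proof.* Lemma 1 gives one inequality. For the other, combine $\Pi_d\le\Delta(F,p-q)$ with Lemmas 6 and 4, and let $r\to0$. ∎

**What a flow can exploit.** By duality, $W_{d_F}(p,q)$ is the largest risk gap among functions that are 1-Lipschitz for $d_F$. Flows can thus use all of the pointwise gradient information in $\mathcal F$, and nothing else. For example, if $\mathcal F$ is invariant under rigid motions, then $F$ is a constant multiple of $|u|$. The identity is then optimal, however smooth the losses are.

**No distortion is paid.** Let $\mathcal F$ consist of the $C^1$ functions with all first partial derivatives bounded by one. Then $d_F=\rho$ is the $\ell_1$ distance, whose Euclidean distortion is $\sqrt d$ (Enflo, 1969). Theorem 1 nevertheless holds with constant one.

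Assumption 1 matters for this. Take $d=2$, $p=\delta_0$ and $q$ uniform on $\pm e_1,\pm e_2$, so that $W_{d_F}=1$. If $C_\Phi=1$, the four vectors $\Phi(\pm e_j)-\Phi(0)$ have length at least $1$ and mutual distances at least $2$. Two of them make an angle with cosine at least $-1/3$, so one has length at least $\sqrt{3/2}$. Hence $\Pi_v\ge(3+\sqrt{3/2})/4>1$ for every $v$.

## 5 Optimal bounds for wider representations

### 5.1 One extra dimension

Lemma 1 uses the fact that the segment between two represented contexts consists of represented contexts. An embedding avoids this constraint by folding.

**Theorem 2.** *Under Assumptions 1–2, for every $v>d$,*

$$
\Pi_v(p,q)=W_\rho(p,q).
$$

*For a single loss, this is $W(\ell p,\ell q)$, the distance between the two laws of $\ell(X)$ on the line.*

*Proof.* The lower bound follows from (2). For the upper bound it suffices to take $v=d+1$.

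**Matched boxes.** Take a grid of side $\delta$. Choose an optimal plan, for the cost $\rho$ between centres, from the cubes of positive $(p-q)$-mass to those of negative mass. By the intermediate value theorem, hyperplanes $x_1=\text{const}$ cut each such cube into slabs whose masses are the entries of the plan.

Open all grid and cutting hyperplanes, with $\eta|\mathcal A|\le\delta$. This opening acts on each coordinate by an increasing function that jumps at the cuts. So $\nu=A_\eta(p-q)$ is carried by disjoint closed boxes of diameter less than $r=C\delta$. Give each box of zero mass a new empty partner. All boxes then form pairs $K_i^\pm$ with masses $\pm m_i$, $m_i\ge0$.

Put $\rho'(y,y')=\min\{L|y-y'|,\ \rho(y,y')+2L\delta\}$. The maps (4) satisfy

$$
\rho(x,x')\le\rho'(A_{\eta,\tau}x,A_{\eta,\tau}x').
$$

Let $b_i>0$ be the supremum of $\rho'$ between the $\delta$-neighbourhoods of $K_i^+$ and $K_i^-$. Then $\sum m_ib_i\le W_\rho(p,q)+CL\delta$. We will construct an embedding with

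$$
|\Phi(y)-\Phi(y')|\ge\rho'(y,y'),\qquad \|\Phi\nu\|\le\sum m_ib_i+CL\delta. \tag{5}
$$

The theorem follows by using $\Phi\circ A_{\eta,\tau}$ and letting $\tau\to0$, then $\delta\to0$. For finite groups, use small boxes around optimally matched points and omit the opening.

**Placement.** Fix $r_0>Lr+\max b_i$. Lemma 3, rescaled, gives $(1/L)$-Lipschitz embeddings $\theta_i^\pm$ of $\bar B(0,10r_0)$ with $K_i^\pm\subset\theta_i^\pm(B(0,Lr))$. We choose their images disjoint and within $\delta$ of the boxes.

By (D), take $H$ with $H(a_i^\pm+z)=\theta_i^\pm(z)$. Here $a_i^\pm=(\pm D,a_i)$, where $D>10r_0+1$ is large and the points $a_i\in\mathbb R^{d-1}$ are far apart. Put $\rho''(x,x')=\rho'(Hx,Hx')$. Then $\rho''\le L''|x-x'|$ for some $L''$.

**Folding.** Define

$$
E(x)=(\phi(x_1),x_2,\dots,x_d,\zeta(x)).
$$

Here $\phi$ is smooth and even, with $\phi'>0$ on $(0,\infty)$ and $\phi(x_1)=|x_1|$ for $|x_1|\ge1$. The smooth function $\zeta$ has the sign of $x_1$. It equals $\pm b_i/2$ on $\bar B(a_i^\pm,10r_0)$, and equals $x_1$ outside a compact subset of $\{|x_1|>1\}$.

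The map $E$ is an injective immersion that agrees with a non-contracting map off a compact set. Hence $|Ex-Ex'|\ge c_0|x-x'|$ for some $c_0>0$.

Let $o_i=(D,a_i,0)$. If $Ex$ and $Ex'$ both lie in $\bar B(o_i,10r_0)$, then $x,x'$ lie in the balls $\bar B(a_i^\pm,10r_0)$. In the same ball, $|Ex-Ex'|=|x-x'|\ge\rho''(x,x')$. In opposite balls, $|Ex-Ex'|\ge b_i\ge\rho''(x,x')$.

**Expansion.** Let $S$ be the map (3) on $\mathbb R^{d+1}$, with centres $o_i$ and radii $r_0<2r_0$. It is non-contracting. Also, $|S(y)-My|$ is at most $2Mr_0$ and vanishes off the balls $\bar B(o_i,2r_0)$.

Suppose $y,y'$ do not share a ball $\bar B(o_i,10r_0)$. Then either both lie off all the balls of radius $2r_0$, or $|y-y'|\ge8r_0$. In both cases $|Sy-Sy'|\ge M|y-y'|/2$. So for $M\ge\max(1,2L''/c_0)$, the embedding $\Phi=S\circ E\circ H^{-1}$ satisfies the first part of (5). It maps $K_i^\pm$ into two facing discs of radius $Lr$ at distance $b_i$, which gives the second part. ∎

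**The price of staying in $d$ dimensions.** Let $\ell(x)=g(x_1)$ with $g$ even. Let $p$ be supported in $\{x_1>0\}$, and let $q$ be its mirror image. Then $\Pi_{d+1}=0$. Every path between the groups crosses $x_1=0$, so $\Pi_d\ge2(g(0)-R_t)$. A flow pays for a ridge of high loss even when no subject lies on it.

**The price of sharing.** Suppose both potential outcomes use one representation, as in TARNet (Shalit et al., 2017). With losses $\ell_0,\ell_1$ and $\pi_t=\Pr(T=t)$, the sum of the population risks carries the penalty

$$
\big(\pi_1C_\Phi(\ell_0)+\pi_0C_\Phi(\ell_1)\big)W(\Phi p_0,\Phi p_1).
$$

For $a,b\ge0$ we have $a+b=\inf_{0<\beta<1}\max\{a/\beta,b/(1-\beta)\}$. The optimal shared penalty is therefore the infimum over $\beta$ of $\Pi_v$ for the family $\{\pi_1\ell_0/\beta,\ \pi_0\ell_1/(1-\beta)\}$, which Theorems 1–2 compute.

Sharing can be strictly worse. Take $\ell_0=1+\tanh x_1$ and $\ell_1=1+\tanh x_2$, and two different groups on $\mathbb R^2$ with the same marginals. Both separate penalties vanish, but the shared one is positive for every $v$.

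### 5.2 The maximum mean discrepancy

For the Gaussian kernel, enough extra dimensions make the penalty equal to the worst-case risk gap.

**Theorem 3.** *Let $\mathcal F$ be a bounded subset of a $k$-dimensional space of bounded smooth functions. Define $C_\Phi$ by the RKHS norm of the kernel $e^{-|z-z'|^2/2}$. For $v\ge d+k$,*

$$
\inf_{\Phi\in\mathcal E_v,\ C_\Phi<\infty}C_\Phi\,\mathrm{MMD}(\Phi p,\Phi q)=\sup_{\ell\in\mathcal F}\Big|\int\ell\,d(p-q)\Big|.
$$

*Proof.* The lower bound is (1). Let $\nu=p-q$, and choose a basis $g_1,\dots,g_k$ with $\int g_j\,d\nu=0$ for $j\ge2$. Write $\ell=\sum\beta_jg_j$. For $\kappa>0$, consider the bounded embedding

$$
\varphi=(g_1,\ g_2/\kappa,\dots,g_k/\kappa,\ \kappa\tanh x_1,\dots,\kappa\tanh x_d).
$$

Then $\ell=b_\ell\cdot\varphi$ with $b_\ell=(\beta_1,\kappa\beta_2,\dots,\kappa\beta_k,0,\dots,0)$. As $\kappa\to0$, the product $\sup_\ell|b_\ell|\cdot|\int\varphi\,d\nu|$ tends to $\sup_\ell|\int\ell\,d\nu|$.

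The functions $z^\alpha e^{-|z|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis of the RKHS. Those of degree one are the coordinates of $J(z)=ze^{-|z|^2/2}$, which is invertible near zero. For small $\epsilon$, let $\Phi=J^{-1}(\epsilon\varphi)$. Then $C_\Phi\le\sup_\ell|b_\ell|/\epsilon$. Expanding in the basis and using $\nu(\mathbb R^d)=0$ gives $\mathrm{MMD}^2=\epsilon^2|\int\varphi\,d\nu|^2+O(\epsilon^4)$. Let $\epsilon\to0$ and then $\kappa\to0$. ∎

## 6 Re-weighting and finite samples

We now return to the Wasserstein distance and take $\mathcal F=\{\ell\}$.

### 6.1 The slack without overlap

For a weight $w\ge0$ with $\int w\,dp=1$, let $p^w=wp$ and $R_t^w=\int\ell\,dp^w$. The bound (1) holds with $p^w$ in place of $p$. Johansson et al. (2022) note that it can be made tight under overlap, but not in general otherwise. To find the exact slack, define the least total ascent along paths from $x$ to $y$,

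$$
\mathrm{up}(x,y)=\inf_\gamma\int\big(\nabla\ell(\gamma)\cdot\dot\gamma\big)_+ .
$$

**Corollary 1.** *Let $p,q$ be absolutely continuous with compact support, and let $\ell$ be $C^1$ and Lipschitz. Then*

$$
\inf_w\big\{R_t^w+\Pi_v(p^w,q)\big\}-R_{1-t}=
\begin{cases}
2\,\mathbb E_{X\sim q}\Big[\min_{y\in\operatorname{supp}p}\mathrm{up}(X,y)\Big],&v=d,\\[2mm]
2\,\mathbb E_{X\sim q}\Big[\big(\min_{\operatorname{supp}p}\ell-\ell(X)\big)_+\Big],&v>d.
\end{cases}
$$

*Proof.* Splitting variation into ascent and descent gives $\ell(y)+d_\ell(x,y)=\ell(x)+2\,\mathrm{up}(x,y)$. In particular, $\mathrm{up}$ is Lipschitz. By Theorem 1, the slack for fixed $w$ is the least value of $2\,\mathbb E\,\mathrm{up}(X,X')$ over couplings of $X\sim q$ and $X'\sim p^w$. This is at least the stated value.

Conversely, take a finite $\epsilon$-net $(y_j)$ of $\operatorname{supp}p$. Assign each $x$ to a net point minimizing $\mathrm{up}(x,y_j)$, and let $q_j$ be the $q$-mass assigned to $y_j$. The weight

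$$
w=\sum_j q_j\,\frac{\mathbf 1_{B(y_j,\epsilon)}}{p(B(y_j,\epsilon))}
$$

attains the stated value up to $CL\epsilon$. For $v>d$, use Theorem 2 and replace $\mathrm{up}(x,y)$ by $(\ell(y)-\ell(x))_+$. ∎

**Tightness.** For flows, the slack vanishes exactly when almost every counterfactual context can reach the factual support with arbitrarily little ascent. This holds, for instance, if the loss is quasi-convex and has a minimizer in the factual support. The supports may be disjoint.

### 6.2 Penalties computed from samples

Let $\hat p,\hat q$ be the empirical measures of $n$ independent draws from each group. The empirical version of (1) holds for all $\Phi$ at once, so $\Phi$ may depend on the data.

Consider a randomized trial with $p=q$ uniform on the cube and a non-constant loss. Any fixed representation is bi-Lipschitz on the cube, so its expected penalty is at least of order $n^{-1/d}$. Optimizing the representation changes this exponent.

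For an integer $s\ge1$, let $\mathcal C^s$ be the set of non-negative $C^s$ functions whose partial derivatives of order at most $s$ are bounded by one. Each is a squared loss, with $f_t=0$ and $Y(t)=\pm\sqrt{\ell(X)}$.

**Lemma 7.** *For $\ell\in\mathcal C^s$ and $0<\epsilon\le1$, the covering number $N(\epsilon)$ of $[0,1]^d$ in $d_\ell$ is at most $C\epsilon^{-d/s}$ if $s<d$, and at most $C\epsilon^{-1}\log(2/\epsilon)$ if $s\ge d$.*

The proof is in Appendix B.

**Theorem 4.** *Let*

$$
e_v(n)=\sup\,\mathbb E\,|\Pi_v(\hat p,\hat q)-\Pi_v(p,q)|,
$$

*where the supremum is over $\ell\in\mathcal C^s$ and absolutely continuous $p,q$ on $[0,1]^d$. For $n\ge2$, with constants depending only on $d$ and $s$,*

$$
e_d(n)\asymp n^{-\min(s/d,\,1/2)}\quad(2s\ne d),\qquad e_v(n)\asymp n^{-1/2}\quad(v>d).
$$

*If $2s=d$, then $n^{-1/2}\lesssim e_d(n)\lesssim n^{-1/2}\log n$. The lower bounds hold with $p=q$.*

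*Proof.* The sample points are almost surely distinct, so Theorem 1 applies to both pairs of measures. It gives

$$
|\Pi_d(\hat p,\hat q)-\Pi_d(p,q)|\le W_{d_\ell}(\hat p,p)+W_{d_\ell}(\hat q,q).
$$

Boissard and Le Gouic (2014) show that on a metric space of diameter at most $D$, for $0<\epsilon<D$, the expected Wasserstein error of an empirical measure is at most

$$
C\Big(\epsilon+n^{-1/2}\int_\epsilon^D\sqrt{N(u)}\,du\Big).
$$

Apply this on the quotient by $d_\ell$, with Lemma 7 and $\epsilon=n^{-s/d}$. For $v>d$, use Theorem 2 and the bound $N(u)\le C/u$ for an interval.

For the lower bounds, let $p=q$ be uniform, so that $\Pi_v(p,q)=0$. For a fixed loss that is non-constant on the cube, $\Pi_v(\hat p,\hat q)\ge|\int\ell\,d(\hat p-\hat q)|$. This has expectation of order $n^{-1/2}$.

Next, divide the cube into cells of side $\delta=1/\lceil n^{1/d}\rceil$. Let $\ell\in\mathcal C^s$ have one bump per cell, vanishing near its boundary and equal to $c\delta^s$ on the concentric cube of side $\delta/2$, where $c=c(d,s)>0$. A factual point lies in such a central cube with probability $2^{-d}$. Given its position, its cell contains no counterfactual point with probability $(1-\delta^d)^n\ge1/4$. When both events occur, it travels a $d_\ell$-distance of at least $c\delta^s$ in every matching. Lemma 1 gives $e_d(n)\gtrsim n^{-s/d}$. ∎

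## 7 Discussion

Our results identify what an invertible representation can contribute to a Wasserstein bound. A flow can remove all imbalance along connected level sets of the loss, but must pay to cross its ridges and valleys. One extra dimension removes that restriction as fully as any larger number does. For losses with fewer than $d/2$ derivatives, the difference is polynomial in the sample size.

These are limits on what the bound can achieve, and they do not supply a training algorithm. The representations we construct depend on $\mathcal F$ and on the groups, use an unrestricted head, and may be very badly conditioned. With $\mathcal F=\{\ell\}$, the optimum is an oracle benchmark that no learned representation can improve on. Injective maps into $\mathbb R^d$ that are not onto are covered only by the lower bound $W_\rho$.

We have not determined the optimum for flows under the MMD, the optimum for unequally weighted samples, or whether the logarithm at $2s=d$ is needed.

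## Appendix A. Proof of Lemma 6

First suppose that $p$ and $q$ are absolutely continuous. Put $\delta=r/(2\sqrt d)$ and $\nu_0=p-q$.

**Step 1: Paths inside hyperplanes.** Cover the supports by a box made of grid cubes of side $\delta$. Join every two of its grid vertices by a polygonal path whose $F$-length is within $L\delta$ of their distance. Such paths exist because $F$ is continuous.

Let $\mathcal A$ describe the grid hyperplanes meeting the box, together with a hyperplane containing each segment of these paths. They divide the box into closed convex cells of diameter at most $r/2$. For each cell $K$, choose a boundary point $x_K$ lying on exactly one hyperplane.

From $x_K$, travel within that hyperplane to the boundary of its grid cube, and then along the boundary to a vertex. This takes Euclidean length at most $C\delta$. Thus any $x_K,x_{K'}$ are joined, within the union of the hyperplanes, by a polygonal path of $F$-length at most $d_F(x_K,x_{K'})+CL\delta$.

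Call a cell a *source* if its $\nu_0$-mass is positive and a *sink* if it is negative. Moving the mass of each cell to $x_K$ changes the transport cost by at most $CL\delta$. By duality, that cost depends only on the difference of the measures. So finitely many weighted paths within the hyperplanes carry the net mass from sources to sinks, at cost at most $W_{d_F}(p,q)+CL\delta$.

**Step 2: Opening the hyperplanes.** Call $\sigma\in[-1,1]^{\mathcal A}$ a *sign vector at $x$* if $\sigma_h=\operatorname{sgn}h(x)$ whenever $h(x)\ne0$. Let $\sigma^K$ be the sign vector of the interior of $K$. It is a sign vector at every point of $K$. The measure $A_\eta\nu_0$ is absolutely continuous and is carried by the translates $K_\eta=K+\eta\sum\sigma_h^Kn_h$. We claim that, for a sign vector $\sigma$ at $x$,

$$
x+\eta\sum_h\sigma_hn_h\in K_\eta\quad\Longrightarrow\quad\sigma=\sigma^K. \tag{6}
$$

Write the point as $x'+\eta\sum\sigma^K_hn_h$ with $x'\in K$. Taking the inner product of the difference with $x-x'$ gives

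$$
|x-x'|^2+\eta\sum_h(\sigma_h-\sigma_h^K)(h(x)-h(x'))=0.
$$

Every term is non-negative. Hence $x=x'$ and $\sum(\sigma_h^K-\sigma_h)n_h=0$, where only functions with $h(x)=0$ contribute. Take the inner product with $c-x$, for $c$ interior to $K$. This gives $\sum(\sigma_h^K-\sigma_h)h(c)=0$. Again every term is non-negative, and $h(c)\ne0$. This proves (6). In particular, the $K_\eta$ are disjoint.

Subdivide each path so that all signs are constant on each open segment. Apply $A_\eta$ to the open segments and to the vertices, and fill the jumps with straight segments. At an endpoint $x_K$, add the segment from $A_\eta(x_K)$ to $x_K+\eta\sum\sigma_h^Kn_h$. It meets a facet of $K_\eta$ perpendicularly.

Every point of the new path, except its two ends, has the form in (6) with some $|\sigma_h|<1$. It therefore lies in no $K_\eta$. The added segments have total length $O(\eta)$. By Lemma 5, we may fix $\eta$ so small that the cost in $G_\eta$ is at most $W_{d_F}(p,q)+CL\delta$.

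**Step 3: Removing crossings when $d=2$.** This is the standard uncrossing of a planar network flow. Subdivide the paths at their intersections to obtain a finite plane graph. Each source and each sink is attached at one vertex of degree one. Add the masses along each edge, cancel opposite directions, and subtract directed cycles. The cost does not increase, and the resulting directed graph is acyclic.

Thicken the vertices to small discs and the edges to thin corridors. Start one weighted strand at each source, and visit the vertices in topological order. At an internal vertex, the incoming strands and outgoing corridors lie around the disc and have equal total mass.

Among those not yet exhausted, choose a strand and a corridor that are adjacent around the disc. Send the smaller remaining mass from the strand into the corridor. If the strand has too much mass, first split it along its whole length into two parallel strands, and use the one nearer the corridor.

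Each step reduces the number of unexhausted items at the vertex, so the procedure ends. Each connection cuts off only exhausted items, so no crossings arise. By acyclicity, no strand returns to a vertex.

We obtain finitely many disjoint simple weighted arcs from sources to sinks, with the prescribed total mass in each corridor. By upper semicontinuity, sufficiently small discs and thin corridors add at most $L\delta$ to the cost.

**Step 4: Slicing.** Consider a source or sink $K_\eta$ whose paths have masses $m_1,\dots,m_k$, numbered clockwise if $d=2$. The signed mass of $K_\eta\cap\{x_1\le b\}$ is continuous in $b$. So hyperplanes $x_1=b$ cut the cell into consecutive slabs of masses $\pm m_1,\dots,\pm m_k$, with the sign of the cell.

For each slab, choose a point of $\partial K_\eta$ whose first coordinate is interior to the range of that slab. If $d=2$, choose it on the upper boundary. Within a thin collar outside $K_\eta$, reroute the $j$th path polygonally to the $j$th point, and prolong it slightly into the interior of the slab. This adds Euclidean length at most $C\delta$ to each path.

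If $d=2$, the old and new endpoints have the same cyclic order. Interpolating their positions across the collar keeps the arcs disjoint and takes at most two turns around the cell. If $d\ge3$, a small generic perturbation of the vertices makes all the arcs simple and disjoint. In both cases, each arc is at positive distance from all neutral cells and from all slabs other than its own two.

Apply Lemma 5 again, with all the cutting hyperplanes and a parameter $\eta'$. Let $G$ and $\nu$ be the resulting gauge and measure. Replace each slab or neutral cell by the closed convex hull of the image of its interior.

Hulls from the same cell are separated by gaps in the first coordinate. As $\eta'\to0$, each hull converges to the original piece in Hausdorff distance. Hence, for small $\eta'$, the hulls and the unchanged arcs form a pairing of mesh $r$. Since the total transported mass is at most one, its cost is at most $W_{d_F}(p,q)+CLr$. The two applications of Lemma 5 give $\Delta(F,\nu_0)\le\Delta(G,\nu)$.

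**Finite groups.** Take $G=F$ and $\nu=p-q$. Some optimal plan is a matching. Join matched points by nearly shortest polygonal paths in general position. If $d=2$, apply Step 3. All edges carry equal mass, so no strand is split. Use sufficiently small balls around the points as bodies. ∎

## Appendix B. Proof of Lemma 7

Let $Q=[-1,2]^d$. Let $\chi$ be a fixed smooth function that equals one on $[0,1]^d$ and has compact support in the interior of $Q$. Put $g(x)=\ell(\chi(x)x)$. Its derivatives up to order $s$ are bounded by $C$, and it is constant near and outside $\partial Q$. Mapping paths by $x\mapsto\chi(x)x$ shows that $d_\ell\le d_g$ on $[0,1]^d$. So it suffices to cover $Q$ in $d_g$.

**Covering the critical set.** Let $Z=\{x\in Q:\nabla g(x)=0\}$. We use a standard fact about semialgebraic sets (Yomdin and Comte, 2004, Ch. 4). A subset of a cube of side $\delta$ defined by one polynomial inequality has at most $C$ connected components. Any two points of a component are joined within it by a piecewise smooth path of length at most $C\delta$. Here $C$ depends only on the dimension and the degree.

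Divide $Q$ into cubes of side $\delta=3\cdot2^{-j}$. On each, the Taylor polynomial $P$ of degree $s-1$ satisfies $|\nabla g-\nabla P|\le C\delta^{s-1}$. The critical points in the cube lie in $\{|\nabla P|^2\le C^2\delta^{2s-2}\}$, and $|\nabla g|\le2C\delta^{s-1}$ on this set. Each of its components therefore has $d_g$-diameter at most $C\delta^s$. Thus $Z$ has a $C2^{-js}$-net $Z_j\subseteq Z$ with at most $C2^{jd}$ points.

**Connecting the nets.** Let $Z_{-1}$ be one point of $Z$. For $0\le j\le J$, join each point of $Z_j$ to a point of $Z_{j-1}$ by a path along which $g$ has variation at most $C2^{-js}$. The union $\Gamma$ of these paths is connected. We claim that every $x\in Q$ is within $C2^{-Js}$ of $\Gamma$.

This is clear for $x\in Z$. Otherwise, let $\Sigma$ be the component of $\{g=g(x),\ \nabla g\ne0\}$ containing $x$. It is a connected $C^1$ hypersurface in $Q$, on which $d_g$ vanishes. If $\Sigma$ is not closed, it accumulates at a point of $Z$, and so $d_g(x,Z)=0$.

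If $\Sigma$ is closed, it is compact, and the Jordan–Brouwer theorem says that it bounds a bounded domain. Since $g$ is constant on $\Sigma$, this domain contains a point $z\in Z$. Any $z'\in\partial Q$ is a point of $Z$ outside the domain. Join $z$ and $z'$ to $\Gamma$ by paths of variation at most $C2^{-Js}$. Together with $\Gamma$, these paths form a connected set, which must meet $\Sigma$. This proves the claim.

**Counting.** A path of level $j$ is covered by $C2^{(J-j)s}$ balls of radius $2^{-Js}$. Therefore

$$
N(C2^{-Js})\le C\,2^{Js}\sum_{j=0}^J2^{j(d-s)}.
$$

The right-hand side is at most $C2^{Jd}$ if $s<d$, and at most $C(J+1)2^{Js}$ if $s\ge d$. ∎
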